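\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Minimax Debiasing of Groves Payments\\
for Asymptotically Budget-Balanced Public Projects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
An efficient, strategy-proof mechanism for a public project must sometimes burn money if it is never to run a deficit. It has been conjectured since 2012 that the fraction of welfare burnt in the worst case can be made to vanish as the number $n$ of agents grows. For real-valued types, the best known guarantee burns about one half. We prove the conjecture and show that the optimal fraction is $\Theta(1/\log n)$. We treat the burnt money as the bias of a leave-one-out estimator of welfare, and study the minimax bias over all estimators. First, we give an explicit deconvolution mechanism that burns at most a $(2+o(1))/\ln n$ fraction on every profile. Second, we show that for large $n$ no mechanism guarantees less than $1/(18\ln n)$. This refutes the stronger conjecture that a known family of two-valued profiles is the worst case. Finally, for public decisions with bounded valuations, we show that the optimal worst-case amount burnt is $\Theta(n/\log n)$ for two alternatives, and within a factor $O(\log\log n)$ of this for any fixed number of alternatives.
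\end{abstract}

\section{Introduction}

Groves mechanisms make efficient collective decisions while giving each agent a dominant strategy to report truthfully \citep{Clarke71,Groves73}. Their payments generally cannot sum to zero \citep{GL79}. Without an outside subsidy, the agents must therefore give up a surplus that cannot be returned to them. Redistribution mechanisms aim to make this waste small.

The standard public-good instance is the \emph{public project problem}, in which $n$ agents decide whether to build a non-excludable project. Let $\alpha_n$ be the largest fraction of first-best welfare that an efficient, strategy-proof, no-deficit mechanism can leave to the agents on every profile. \citet{NGDPJ12} derived an upper bound on $\alpha_n$ from a small family of profiles. They proved it tight for $n=3$ and conjectured that it is always tight. Their bound tends to one, which gives the weaker conjecture that $\alpha_n\to1$. \citet{Guo19} proved the weaker conjecture when types are restricted to rationals with bounded denominators. For unrestricted types and large $n$, the best guarantee we know of is $\alpha_n\ge(n+1)/(2n)$, from the same paper.

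Our approach comes from work on a different subject. \citet{MSZ26} study the Jensen bias of a logarithmic reward estimated from $K$ samples in language model fine-tuning. They show that the local Taylor correction leaves a weighted bias of order $1/K$ in a thin layer around the singularity. They then observe that the expectations of all estimators form a linear space, in their case the polynomials of degree $K$. The least possible bias is thus a problem of uniform approximation, whose solution gives both a better estimator and a limit for all estimators.

The public project has the same structure. The waste of a Groves mechanism is $K=n-1$ times the bias of an estimator that sees $K$ of the agents. The Clarke mechanism is the plug-in estimator, and its Jensen bias has order $1/K$ at the kink of the welfare function. Can any estimator have bias $o(1/K)$ uniformly? We show that one can, and that the gain is exactly logarithmic. Our contributions are the following.

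\begin{itemize}
\item \textbf{Vanishing Waste via Deconvolution:} We give an explicit anonymous mechanism showing that $1-\alpha_n\le(2+o(1))/\ln n$ (Theorem~\ref{th:upper}). Hence $\alpha_n\to1$ with no restriction on types.

\item \textbf{A Matching Limit for All Mechanisms:} We prove that $1-\alpha_n\ge1/(18\ln n)$ for large $n$ (Theorem~\ref{th:lower}). The conjectured worst-case profiles force a waste of only $O(1/\sqrt n)$, so the conjectured value of $\alpha_n$ is wrong for all large $n$ (Corollary~\ref{cor:conj}).

\item \textbf{General Public Decisions:} For any fixed number of alternatives and valuations in $[0,1]$, the worst-case waste per agent can be made to vanish. We find its order for two alternatives, and up to a factor $O(\log\log n)$ in general (Theorem~\ref{th:general}).
\end{itemize}

\paragraph{Related Work.}
\emph{Public projects:} \citet{Guo16} obtained an asymptotic ratio of about $0.102$, before the ratio $1/2$ of \citet{Guo19}. Using computer search, \citet{Guo24} matched the conjectured bound for up to five agents. \emph{Private goods:} For allocating identical objects, the worst-case optimal rebates were found by \citet{GC09} and \citet{Moulin09}. \emph{Exact and average budget balance:} It is classical that exact balance requires welfare to be a sum of functions that each omit one agent \citep{Walker80}. This holds in polynomial environments \citep{GrovesLoeb75,Moulin10}. For independent random types, the expected waste of the Clarke mechanism is small \citep{Rob82}. Our guarantees use no prior.

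\emph{Deconvolution:} Several of our tools are borrowed from statistics. Ridge regularization near the zeros of a characteristic function appears in \citet{HM07}, and division by an estimated characteristic function in \citet{Neumann97}. Logarithmic lower bounds from high-frequency perturbations go back to \citet{CH88} and \citet{Fan91}. In our setting, the law to be deconvolved is the empirical distribution of the types, which an adversary chooses.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the problem, and Section~\ref{sec:bias} restates it in terms of bias. Section~\ref{sec:upper} constructs the mechanism, and Section~\ref{sec:lower} proves that its rate is optimal. Section~\ref{sec:general} treats general public decisions. Section~\ref{sec:guide} discusses when each mechanism is preferable.

\section{Preliminaries: Groves Mechanisms and the Public Project}
\label{sec:prelim}

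There are $n$ agents with quasi-linear utilities and finitely many alternatives. Agent $j$ has value $v_j(a)$ for alternative $a$. The first-best welfare is $W(v)=\max_a\sum_jv_j(a)$. A \emph{Groves mechanism} selects a maximizer $a^*$ and pays agent $j$ the amount $\sum_{l\ne j}v_l(a^*)-h_j(v_{-j})$, where $h_j$ is an arbitrary function of the other reports. Every Groves mechanism is efficient and strategy-proof. On convex type spaces, which include all those below, no other mechanism has both properties \citep{Holmstrom79}.

Write $K=n-1$. The net amount collected from the agents is the \emph{waste}
\begin{equation}
\label{eq:waste}
B(v)=\sum_{j=1}^nh_j(v_{-j})-K\,W(v).
\end{equation}
The agents' total utility is $W-B$. A Groves mechanism is \emph{feasible} if $B\ge0$ on every profile.

\textbf{The Public Project.} The project costs $1$. Agent $j$ has value $\theta_j\in[0,1]$ if it is built, and keeps her cost share $1/n$ otherwise. With $s=\sum_j\theta_j$,
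\[
W(\theta)=\max\{s,1\}=1+(s-1)_+,
\qquad
\alpha_n=\sup_{h\text{ feasible}}\ \inf_{\theta\in[0,1]^n}\Bigl(1-\frac{B(\theta)}{W(\theta)}\Bigr).
\]
As in \citet{NGDPJ12} and \citet{Guo19}, individual rationality is not required. We write $s_{-j}=s-\theta_j$, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$.

\section{The Origin of Waste: Leave-One-Out Estimation Bias}
\label{sec:bias}

\subsection{The Clarke Mechanism as a Plug-in Estimator}

Put $h_j=\frac Kn\widehat W_j$. Then \eqref{eq:waste} becomes
\begin{equation}
\label{eq:bias}
B(v)=K\Bigl(\frac1n\sum_{j=1}^n\widehat W_j(v_{-j})-W(v)\Bigr).
\end{equation}
The term in parentheses is the bias of an estimator of $W$ that sees $K$ agents sampled without replacement. Feasibility says that this bias is never negative.

For the public project, $\frac nKs_{-j}$ is an unbiased estimator of $s$. Plugging it into $W$ gives $h_j=\max\{s_{-j},K/n\}$, which is the Clarke mechanism. Its feasibility is Jensen's inequality. Its bias is zero when all the estimates of $s$ fall on one side of the kink, but can have order $1/K$ otherwise. For example, if half of the types are $0$ and half are $2/n$, then $W=1$ and $B=1/2$.

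\subsection{The Space of All Estimators}

The expectations of all estimators form the linear space
\[
\cL=\Bigl\{\sum_{j=1}^nH_j \;:\; H_j\text{ does not depend on coordinate }j\Bigr\}.
\]
Following the approach of \citet{MSZ26}, we ask how well $\cL$ approximates $W$ uniformly.

Every polynomial in $s$ of degree at most $K$ lies in $\cL$, since each of its monomials omits an agent. Polynomials alone do not suffice, however. Their error is $\Theta(1/K^2)$ for $p\log p$, whose singularity is at an endpoint. Our kink is interior, and the best polynomial error for $|s-1|$ on $[0,2]$ is $\Theta(1/K)$ \citep{Bernstein14}. By \eqref{eq:bias}, this still wastes a constant fraction of welfare.

The rest of $\cL$ helps for the following reason. The observed total $s_{-j}$ differs from $s$ by one draw from the empirical distribution of the types. The $K$ observed types reveal that distribution almost exactly, so the estimator can try to deconvolve it.

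\section{Deconvolution Rebates and the $O(1/\log n)$ Guarantee}
\label{sec:upper}

Assume that $K\ge112$, and define
\begin{equation}
\label{eq:params}
\tau=\frac{\ln K}{K},\qquad
\Lambda=\ln\frac1\tau,\qquad
\gamma_n=\frac{1+9/\ln K}{\Lambda-\ln\Lambda},\qquad
g(w)=\frac{(1+\tau)\,w}{|w|^2+\tau}\quad(w\in\mathbb C).
\end{equation}
Then $1/K\le\tau\le1$, $\Lambda>1$ and $\gamma_n=(1+o(1))/\ln n$. The function $g$ is a regularized version of $1/\bar w$, with $g(1)=1$.

\subsection{Estimating a Single Frequency}

Define the full and leave-one-out empirical characteristic functions
\[
\varphi(\omega)=\frac1n\sum_{l}e^{\ii\omega\theta_l},
\qquad
\varphi_j(\omega)=\frac1K\sum_{l\ne j}e^{\ii\omega\theta_l}.
\]
We estimate $e^{\ii\omega s}$ by $e^{\ii\omega s_{-j}}g(\varphi_j(\omega))$, which does not depend on $\theta_j$.

\begin{lemma}[Bias at One Frequency]
\label{lem:freq}
For every real profile and every $\omega\in\R$,
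\[
\Bigl|e^{\ii\omega s}-\frac1n\sum_je^{\ii\omega s_{-j}}g(\varphi_j(\omega))\Bigr|
\le\Bigl(1+\frac9{\ln K}\Bigr)\frac{\tau\,(1-|\varphi(\omega)|^2)}{|\varphi(\omega)|^2+\tau}.
\]
The same holds for $\theta_l,\omega\in\R^m$, with products read as inner products.
\end{lemma}

\begin{proof}
Fix $\omega$ and drop it from the notation. Let $z_j=e^{\ii\omega\theta_j}$ and $d_j=z_j-\varphi$. The left side equals $|1-M|$, where $M=\frac1n\sum_j\bar z_jg(\varphi_j)$. We have
\[
\sum_jd_j=0,\qquad
\frac1n\sum_j|d_j|^2=1-|\varphi|^2=:V,\qquad
\varphi_j=\varphi-\frac{d_j}K.
\]
Let $\rho(w)=(|w|^2+\tau)^{1/2}$ and $\rho_0=\rho(\varphi)$. Direct substitution gives
\begin{equation}
\label{eq:ridge}
1-\bar\varphi\,g(\varphi)=\tau V/\rho_0^2.
\end{equation}

Next we differentiate along a line with unit direction $u\in\mathbb C$. The function $Q=\rho^2$ satisfies $Q'=\bar wu+w\bar u$, $|Q'|\le2\rho$ and $Q''=2$. Hence
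\[
\Bigl(\frac wQ\Bigr)'=\frac{\tau u-w^2\bar u}{Q^2},
\qquad
\Bigl(\frac wQ\Bigr)''=-\frac{2uQ'}{Q^2}-\frac{2w}{Q^2}+\frac{2w(Q')^2}{Q^3}.
\]
Since $1+\tau\le2$, we get $|g'|\le2/\rho^2$ and $|g''|\le28/\rho^3$.

The segment from $\varphi$ to $\varphi_j$ has length at most $2/K\le\sqrt\tau/2\le\rho_0/2$. As $\rho$ is $1$-Lipschitz, $\rho\ge\rho_0/2$ on this segment. Taylor's formula now gives
\[
|g(\varphi_j)-g(\varphi)|\le\frac{8|d_j|}{K\rho_0^2},
\qquad
\Bigl|\frac1n\sum_j\bigl(g(\varphi_j)-g(\varphi)\bigr)\Bigr|\le\frac{112\,V}{K^2\rho_0^3}.
\]
In the second bound, the first-order terms cancel because they are real-linear in $d_j$. Using $|\varphi|\le\rho_0$, we obtain
\[
|M-\bar\varphi g(\varphi)|
=\Bigl|\frac1n\sum_j(\bar d_j+\bar\varphi)\bigl(g(\varphi_j)-g(\varphi)\bigr)\Bigr|
\le\Bigl(\frac8K+\frac{112}{K^2}\Bigr)\frac V{\rho_0^2}
\le\frac9K\cdot\frac V{\rho_0^2}.
\]
Together with \eqref{eq:ridge} and $K\tau=\ln K$, this proves the bound. The argument used only $|z_j|=1$, so it also covers vectors.
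\end{proof}

\subsection{Nonnegative Types Hide Few Frequencies}

The estimator fails at frequencies where $|\varphi|$ is below about $n^{-1/2}$. The kink gives frequency $\omega$ the weight $1/\omega^2$. Because types are nonnegative, the failing frequencies have small total weight.

\begin{lemma}[Total Weight of Lost Frequencies]
\label{lem:log}
For every $\theta\in[0,\infty)^n$,
\[
\int_\R\frac{\tau\,(1-|\varphi(\omega)|^2)}{|\varphi(\omega)|^2+\tau}\,\frac{d\omega}{\omega^2}
\le\frac{2\pi}{\Lambda-\ln\Lambda}\cdot\frac sn.
\]
\end{lemma}

\begin{proof}
We use the Poisson--Jensen inequality \citep[Chapter II]{Garnett81}. If $f\not\equiv0$ is bounded and analytic in the upper half-plane and continuous up to $\R$, then for $y>0$,
\[
\ln|f(\ii y)|\le\frac1\pi\int_\R\frac{y}{\omega^2+y^2}\ln|f(\omega)|\,d\omega.
\]
Since $\theta_l\ge0$, we have $|\varphi|\le1$ on the closed upper half-plane. By convexity, $\varphi(\ii y)=\frac1n\sum_le^{-y\theta_l}\ge e^{-ys/n}$. Apply the inequality to $\varphi$, divide by $y$, and let $y\downarrow0$. Monotone convergence gives
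\begin{equation}
\label{eq:logint}
\int_\R\ln\frac1{|\varphi(\omega)|}\,\frac{d\omega}{\omega^2}\le\frac{\pi s}n.
\end{equation}
It therefore suffices to prove, for $x=|\varphi(\omega)|^2\in[0,1]$, that
\[
\frac{\tau(1-x)}{x+\tau}\le\frac{\ln(1/x)}{\Lambda-\ln\Lambda}.
\]
If $x\ge\tau\Lambda$, the left side is at most $(1-x)/\Lambda\le\ln(1/x)/\Lambda$. If $x<\tau\Lambda$, the left side is at most $1$ and the right side exceeds $1$.
\end{proof}

\subsection{Mechanism: Deconvolution Rebates}

We combine the frequencies through the identity
\begin{equation}
\label{eq:kink}
t_+=\frac t2+\frac1{2\pi}\int_\R\frac{1-\cos\omega t}{\omega^2}\,d\omega.
\end{equation}
For a threshold $c\in\R$, our estimator of $(s-c)_+$ is
\begin{equation}
\label{eq:est}
R_c(\theta_{-j})=\frac12\Bigl(\frac nKs_{-j}-c\Bigr)
+\frac1{2\pi}\int_\R\frac{1-\Re\bigl[e^{\ii\omega(s_{-j}-c)}g(\varphi_j(\omega))\bigr]}{\omega^2}\,d\omega.
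\end{equation}
The numerator of the integrand is bounded, smooth and even in $\omega$, and it vanishes at $0$. The integral thus converges absolutely.

\begin{proposition}[Uniform Bias Bound]
\label{prop:bias}
For all $c\in\R$ and $\theta\in[0,\infty)^n$,
\[
\Bigl|\frac1n\sum_jR_c(\theta_{-j})-(s-c)_+\Bigr|\le\gamma_n\,\frac sn.
\]
\end{proposition}

\begin{proof}
Average \eqref{eq:est} over $j$ and subtract \eqref{eq:kink} with $t=s-c$. The linear terms cancel, because $\sum_js_{-j}=Ks$. What remains is
\[
\frac1{2\pi}\int_\R\Re\Bigl[e^{-\ii\omega c}\Bigl(e^{\ii\omega s}-\frac1n\sum_je^{\ii\omega s_{-j}}g(\varphi_j(\omega))\Bigr)\Bigr]\frac{d\omega}{\omega^2}.
\]
Apply Lemma~\ref{lem:freq} and then Lemma~\ref{lem:log}.
\end{proof}

The error bound is linear in $s$, so it has an unbiased estimator of its own. Adding that estimator makes the bias nonnegative, which gives Algorithm~\ref{alg}.

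\begin{algorithm}[ht]
\caption{\textsc{Deconvolution Rebates} (Public Project)}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Reports $\theta_1,\dots,\theta_n\in[0,1]$.
\STATE \textbf{Decision:} Let $a^*$ be to build if $s\ge1$, and not to build otherwise.
\FOR{each agent $j$}
\STATE \textbf{Estimation:} Compute $R_1(\theta_{-j})$ from \eqref{eq:est}.
\STATE \textbf{Margin:} Set $h(\theta_{-j})=\frac Kn\bigl(1+R_1(\theta_{-j})\bigr)+\frac{\gamma_n}{n}s_{-j}$.
\STATE \textbf{Transfer:} Pay agent $j$ the amount $\sum_{l\ne j}v_l(a^*)-h(\theta_{-j})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Asymptotic Budget Balance]
\label{th:upper}
For $n\ge113$, Algorithm~\ref{alg} is efficient, strategy-proof and anonymous, and it satisfies $0\le B\le2\gamma_nW$ on every profile. Consequently,
\[
\alpha_n\ge1-\frac{2+o(1)}{\ln n}.
\]
\end{theorem}

\begin{proof}
It is a Groves mechanism that uses one symmetric function $h$ for all agents. By \eqref{eq:waste},
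\[
B(\theta)=K\Bigl(\frac1n\sum_jR_1(\theta_{-j})-(s-1)_++\gamma_n\frac sn\Bigr).
\]
Proposition~\ref{prop:bias} gives $0\le B\le2\gamma_ns$, and $s\le W$.
\end{proof}

\section{Fundamental Limits: Every Mechanism Wastes $\Omega(1/\log n)$}
\label{sec:lower}

We now show that a frequency at which the characteristic function of the types is very small is lost to every member of $\cL$. This plays the role of the ``polynomial trap'' of \citet{MSZ26}. All distributions to which we apply a mechanism have finite support, so no regularity of the functions $h_j$ is needed.

\subsection{The Frequency Trap}

For each $n$, let $X_1,\dots,X_n$ be i.i.d.\ with a finitely supported law on $\Z$ that may depend on $n$. Let $Y=\sum_jX_j$ and $p(y)=\Pr(Y=y)$. We call this sequence of laws \emph{admissible} if, as $n\to\infty$:
\begin{enumerate}
\item[(A1)] eventually $|\E e^{\ii\omega X_1}|\le n^{-2}$ whenever $|\omega-\pi|\le\pi/3$;
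\item[(A2)] $p$ is even and nonincreasing in $|y|$, and $p(y)/p(0)\to1$ for each fixed $y$;
\item[(A3)] $\E Y^2=O(n\ln n)$ and $p(0)=\Omega((n\ln n)^{-1/2})$.
\end{enumerate}
Here we regard members of $\cL$ as functions of $(X_1,\dots,X_n)$.

\begin{lemma}[Frequency Trap]
\label{lem:trap}
If the bound in (A1) holds, then every $H\in\cL$ satisfies
\[
|\E[He^{\ii\omega Y}]|\le n^{-3/2}(\E H^2)^{1/2}
\qquad\text{whenever }|\omega-\pi|\le\pi/3.
\]
\end{lemma}

\begin{proof}
Let $z_j=e^{\ii\omega X_j}$ and $b=\E z_1$. Put $Z=\prod_jz_j$, and let $Z'=\prod_j(z_j-b)$ be the top term of its Hoeffding decomposition. Each summand of $H$ is independent of some factor $z_j-b$, which has mean zero and is independent of the other factors. Hence $\E[HZ']=0$.

Moreover, $\E|Z'|^2=\E[Z'\bar Z]=(1-|b|^2)^n$. It follows that
\[
\E|Z-Z'|^2=1-(1-|b|^2)^n\le n|b|^2\le n^{-3}.
\]
Apply the Cauchy--Schwarz inequality to $\E[HZ]=\E[H(Z-Z')]$.
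\end{proof}

From these frequencies we build a test function concentrated at the kink. Let $\kappa(u)=\frac3\pi(1-3|u|/\pi)_+$ be the triangular probability density on $[-\pi/3,\pi/3]$. For $y\in\Z$, define
\[
\psi(y)=\int\kappa(u)\,e^{\ii(\pi+u)y}\,du
=(-1)^y\Bigl(\frac{\sin(\pi y/6)}{\pi y/6}\Bigr)^2,
\qquad\psi(0)=1.
\]
The Fourier series of $\kappa$ gives $\sum_y|\psi(y)|=2\pi\kappa(0)=6$ and $\sum_y\psi(y)=2\pi\kappa(\pi)=0$. Therefore
\begin{equation}
\label{eq:mass}
\sum_{y\in\Z}\psi(y)_+=3.
\end{equation}

\begin{lemma}[Unavoidable Bias at the Kink]
\label{lem:kink}
Fix an admissible sequence and a constant $C$. For all large $n$, if $H\in\cL$ and $D=H-Y_+$ satisfies $D\ge0$ and $\E D^2\le C$, then
\[
\E[D\,\psi(Y)_+]\ge p(0)/4.
\]
\end{lemma}

\begin{proof}
By (A3), $\E H^2=O(n\ln n)$. Averaging Lemma~\ref{lem:trap} against $\kappa$ gives, uniformly over such $H$,
\begin{equation}
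\label{eq:small}
|\E[H\psi(Y)]|=O(\sqrt{\ln n}/n)=o(p(0)).
\end{equation}
For the kink itself, we have
\[
\frac{\E[Y_+\psi(Y)]}{p(0)}
=\frac{36}{\pi^2}\sum_{y\ge1}\frac{p(y)}{y\,p(0)}\,(-1)^y\sin^2\frac{\pi y}6.
\]
The sequence $(-1)^y\sin^2(\pi y/6)$ repeats the values $-\frac14,\frac34,-1,\frac34,-\frac14,0$, so its partial sums are bounded. By (A2), the weights $p(y)/(y\,p(0))$ are nonincreasing and at most $1/y$. Summation by parts then bounds the tail from $y_0$ by $O(1/y_0)$, uniformly in $n$. We may therefore pass to the limit term by term.

Using $\sum_{y\ge1}(-1)^y\cos(yt)/y=-\ln(2\cos(t/2))$ at $t=0$ and $t=\pi/3$, the limit is
\[
\frac{18}{\pi^2}\sum_{y\ge1}\frac{(-1)^y(1-\cos(\pi y/3))}{y}
=-\frac{9\ln(4/3)}{\pi^2}<-0.26.
\]
With \eqref{eq:small}, this gives $\E[D\psi(Y)]\ge p(0)/4$ for large $n$. Finally, $D\psi(Y)\le D\psi(Y)_+$ because $D\ge0$.
\end{proof}

\subsection{The Limit for the Public Project}

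Let $r=2\lceil\log_2n\rceil$, and take
\begin{equation}
\label{eq:binom}
X_j+r/2\sim\mathrm{Binomial}(r,1/2).
\end{equation}
For $|\omega-\pi|\le\pi/3$, we have $|\E e^{\ii\omega X_1}|=|\cos(\omega/2)|^r\le2^{-r}\le n^{-2}$, which is (A1). Also $Y+nr/2\sim\mathrm{Binomial}(nr,1/2)$, so (A2) and (A3) follow from the binomial formula and Stirling's approximation. This sequence is thus admissible.

\begin{theorem}[Optimal Rate of Waste]
\label{th:lower}
For all sufficiently large $n$, we have $1-\alpha_n\ge1/(18\ln n)$. Together with Theorem~\ref{th:upper},
\[
\alpha_n=1-\Theta\Bigl(\frac1{\log n}\Bigr).
\]
\end{theorem}

\begin{proof}
Suppose that a Groves mechanism has $0\le B\le\lambda W$ on every profile. Let $N=nr/2$, draw the $X_j$ as in \eqref{eq:binom}, and set $\theta_j=(X_j+r/2)/N\in[0,2/n]$. Then $W=1+Y_+/N\le2$. The function
\[
H=N\Bigl(\frac1K\sum_jh_j(\theta_{-j})-1\Bigr)
\]
belongs to $\cL$, and $D=H-Y_+=NB/K$. With $\varepsilon=N\lambda/K$, we have $0\le D\le\varepsilon(1+Y_+/N)$.

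If $\varepsilon\le1$, then $D\le2$ and Lemma~\ref{lem:kink} applies. Using $p(y)\le p(0)$, \eqref{eq:mass} and $|\psi(y)|=O(y^{-2})$, we get
\[
\frac14\le\varepsilon\sum_{|y|\le N}\Bigl(1+\frac{y_+}N\Bigr)\psi(y)_+
\le\varepsilon\Bigl(3+O\Bigl(\frac{\ln N}N\Bigr)\Bigr).
\]
Thus $\varepsilon\ge1/12-o(1)$, which also holds if $\varepsilon>1$. Hence
\[
\lambda=\frac{2K\varepsilon}{nr}\ge\frac{1-o(1)}{12\log_2n},
\]
uniformly over mechanisms. Since $12/\ln2<18$, the theorem follows.
\end{proof}

\subsection{The Insufficiency of Two-Valued Profiles}

The conjectured value of $\alpha_n$ is the optimum $\bar\alpha_n$ obtained by imposing the constraints only on profiles with all types in $\{0,1/q\}$, where $q=\lfloor n/2\rfloor$ \citep{NGDPJ12,Guo24}.

\begin{corollary}[The Conjectured Bound Is Not Tight]
\label{cor:conj}
We have $\bar\alpha_n\ge1-O(1/\sqrt n)$. Hence $\alpha_n<\bar\alpha_n$ for all sufficiently large $n$.
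\end{corollary}

\begin{proof}
Write $\theta=x/q$ with $x\in\{0,1\}^n$. Every Walsh character other than $\chi(x)=(-1)^{\sum_jx_j}$ omits a coordinate. Thus $W-w\chi\in\cL$, where $w=\E[W\chi]$ for uniform $x$.

For integers $t$, the second difference $(t-q)_+-2(t+1-q)_++(t+2-q)_+$ is the indicator of $t=q-1$. Averaging first over $x_1$ and $x_2$ therefore gives
\[
|w|=\frac{2^{-n}}q\binom{n-2}{q-1}=O(n^{-3/2}).
\]
Choose the $h_j$ so that $\sum_jh_j=K(W-w\chi+|w|)$ on these profiles. Then $0\le B\le2K|w|=O(n^{-1/2})$, while $W\ge1$. The second claim follows from Theorem~\ref{th:lower}.
\end{proof}

\paragraph{Discussion.}
The characteristic function of a two-valued law has only simple zeros, so it hides very narrow bands of frequencies. With about $\log n$ distinct values, the adversary can hide a constant fraction of all frequencies of the grid. The types must still sum to about $1$, so the grid spacing shrinks from order $1/n$ to order $1/(n\log n)$. A bias of the order of this spacing is then unavoidable.

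\section{An Extension to General Public Decisions}
\label{sec:general}

Now let there be $m\ge2$ alternatives, with arbitrary valuations $v_j\in[0,1]^m$. Define
\[
\beta_{n,m}=\inf_{h\text{ feasible}}\ \sup_vB(v).
\]
The Clarke mechanism can waste $n/2$, as it does when the agents split evenly between the valuations $(1,0)$ and $(0,1)$.

\subsection{Vanishing Waste per Agent}

\begin{theorem}[Waste in Public Decisions]
\label{th:general}
For each fixed $m\ge2$ there is a constant $C_m$ such that, for all large $n$,
\[
\frac n{36\ln n}\le\beta_{n,m}\le C_m\frac{n\ln\ln n}{\ln n}.
\]
Moreover, $\beta_{n,2}\le(4+o(1))\,n/\ln n$.
\end{theorem}

The proof uses Cartan's minimum modulus theorem \citep[Chapter I, Theorem 11]{Levin64}. Let $f$ be analytic on $|z|\le2eL$, with $f(0)=1$ and $|f|\le A$ there, and let $0<\delta\le1$. Then, on $|z|\le L$ and outside discs whose radii sum to at most $4\delta L$,
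\begin{equation}
\label{eq:cartan}
\ln|f(z)|\ge-\Bigl(2+\ln\frac{3e}{2\delta}\Bigr)\ln A.
\end{equation}

\begin{proof}
\textbf{Part 1 (Lower Bound).} Suppose that $0\le B\le\beta$ on every profile. Draw the $X_j$ as in \eqref{eq:binom}. Set $v_j(1)=\frac12+X_j/r$ and $v_j(2)=\frac12$, and set all other values to $0$. Then $W=n/2+Y_+/r$.

The function $H=r(\frac1K\sum_jh_j-n/2)$ lies in $\cL$, and $D=H-Y_+=rB/K$. Either $r\beta/K>1$, or Lemma~\ref{lem:kink} and \eqref{eq:mass} give $3r\beta/K\ge1/4$. In both cases $\beta\ge K/(12r)\ge n/(36\ln n)$ for large $n$.

\textbf{Part 2 (Two Alternatives).} If an estimator has absolute bias at most $b$ everywhere, then adding $b$ to it gives a feasible mechanism with waste at most $2Kb$, by \eqref{eq:bias}. For $m=2$, let $\theta_j=1+v_j(1)-v_j(2)\in[0,2]$. Then $W=\sum_jv_j(2)+(\sum_j\theta_j-n)_+$. By Proposition~\ref{prop:bias}, the estimator $\frac nK\sum_{l\ne j}v_l(2)+R_n(\theta_{-j})$ has absolute bias at most $2\gamma_n$.

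\textbf{Part 3 (An Estimator for $m$ Alternatives).} Implicit constants may now depend on $m$, and $\|\cdot\|$ is the sup norm. Set $\delta=(\ln n)^{-2m-1}$ and $L=c_m\ln n/\ln\ln n$. We choose $c_m>0$ small enough that, for large $n$,
\begin{equation}
\label{eq:L}
\Bigl(2+\ln\frac{3e}{2\delta}\Bigr)2emL\le\frac14\ln n.
\end{equation}

For $x\in\R^m$, let $G(x)$ be the length of the interval
\[
\{t\in[0,n]:x_a\le t\le x_a+n\text{ for all }a\}.
\]
The function $G$ has compact support and is $2$-Lipschitz. At $s=\sum_jv_j\in[0,n]^m$, it equals $n-W(v)$. Put $\omega_0=-\sum_{a=1}^m\omega_a$. By Fubini's theorem,
\[
\widehat G(\omega):=\int G(x)e^{-\ii\omega\cdot x}dx=\prod_{a=0}^m\int_0^ne^{\ii\omega_at}\,dt,
\qquad
|\widehat G(\omega)|\le P(\omega):=\prod_{a=0}^m\min\Bigl\{n,\frac2{|\omega_a|}\Bigr\}.
\]

Let $\xi\in\R^m$ have i.i.d.\ coordinates with density proportional to $(\sin(t/4)/t)^4$. Then $\E\|\xi\|<\infty$, and the characteristic function $J$ of $\xi$ vanishes outside $[-1,1]^m$. The smoothed function $G_L(x)=\E G(x+\xi/L)$ satisfies $|G_L-G|=O(1/L)$, and Fourier inversion gives
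\[
G_L(s)=(2\pi)^{-m}\int_{\|\omega\|\le L}\widehat G(\omega)J(\omega/L)\,e^{\ii\omega\cdot s}\,d\omega.
\]
In this integral, replace $e^{\ii\omega\cdot s}$ by $e^{\ii\omega\cdot s_{-j}}g(\varphi_j(\omega))$. Let $\widehat W_j$ be $n$ minus the real part of the result. By Lemma~\ref{lem:freq}, its absolute bias is
\begin{equation}
\label{eq:multi}
O\Bigl(\frac1L+\int_{\|\omega\|\le L}P(\omega)\frac{\tau(1-|\varphi(\omega)|^2)}{|\varphi(\omega)|^2+\tau}\,d\omega\Bigr).
\end{equation}

\textbf{Part 4 (Bounding the Bias).} We first show that
\begin{equation}
\label{eq:I}
I:=\int_{\|\omega\|\le L}\|\omega\|\,P(\omega)\,d\omega=O(\ln^mn).
\end{equation}
On the region where $\|\omega\|=|\omega_a|$, with $1\le a\le m$, the product of $\|\omega\|$ and the $a$-th factor of $P$ is at most $2$. The other $m$ variables among $\omega_0,\dots,\omega_m$ are coordinates with unit Jacobian, and each lies in $[-mL,mL]$. Each of their factors integrates to $O(\ln n)$, which proves \eqref{eq:I}.

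Let $E=\{\omega:\|\omega\|\le L,\ |\varphi(\omega)|<n^{-1/4}\}$. For all $\omega$, we have $1-|\varphi(\omega)|^2\le2|1-\varphi(\omega)|\le2m\|\omega\|$. The part of the integral in \eqref{eq:multi} outside $E$ is therefore $O(\tau\sqrt n\,I)=o(1/\ln n)$.

On $E$, the integrand is at most $P$. Also $|1-\varphi|\ge1/2$ there, so $\|\omega\|\ge t_0:=1/(2m)$. Write $\omega=t\zeta$ with $\|\zeta\|=1$. Then $d\omega=t^{m-1}dt\,d\sigma(\zeta)$, where $\sigma$ is surface measure on the boundary of the cube.

The entire function $f(z)=\varphi(z\zeta)$ has $f(0)=1$ and $|f(z)|\le e^{m|z|}$. By \eqref{eq:cartan} and \eqref{eq:L}, the set $\{t\ge0:t\zeta\in E\}$ has measure at most $8\delta L$. Since $P(t\zeta)$ is nonincreasing in $t$,
\[
\int_EP\,d\omega\le8\delta L^m\int P(t_0\zeta)\,d\sigma(\zeta),
\qquad
I\ge\frac{t_0^{m+1}}{m+1}\int P(t_0\zeta)\,d\sigma(\zeta).
\]
Hence $\int_EP\,d\omega=O(\delta L^m\ln^mn)=O(1/\ln n)$. The bias \eqref{eq:multi} is thus $O(1/L)$, uniformly over profiles. Shifting the estimator as in Part 2 completes the proof.
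\end{proof}

\subsection{The Need for One-Sided Types in a Relative Guarantee}

Theorem~\ref{th:general} compares waste with $n$, whereas Theorem~\ref{th:upper} compares it with $W$. The stronger comparison is impossible once agents may strongly favor either alternative. A law with two tails need not satisfy \eqref{eq:logint}, and can hide a whole band of frequencies with bounded variance.

\begin{proposition}[Constant Relative Waste for Two-Sided Types]
\label{prop:twosided}
There is $\lambda_0>0$ such that, for all large $n$, no Groves mechanism for valuations in $[0,1]^2$ satisfies $0\le B\le\lambda_0W$ on every profile.
\end{proposition}

\begin{proof}
Let $f(x)=\int_{|x|}^\infty t^{-5}\sin^6(t/3)\,dt$. This function is positive, even, decreasing in $|x|$, and $O(x^{-4})$. Its derivative is $-\sin(x/3)\,(\sin(x/3)/x)^5$, so its Fourier transform is supported in $[-2,2]$. Since $2<2\pi/3$, Poisson summation gives $\sum_{x\in\Z}f(x)e^{\ii\omega x}=0$ for $|\omega-\pi|\le\pi/3$.

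Let $\Pr(X_j=x)$ be proportional to $f(x)$ on the integers $|x|\le n$. The truncation removes mass $O(n^{-3})$, so (A1) holds. It also changes the law of a sum of at most $n$ terms by $O(n^{-2})$ in total variation. The untruncated law has a finite variance $\sigma^2$, and the local central limit theorem applies to it. Thus $p(y)\sim(2\pi\sigma^2n)^{-1/2}$ for fixed $y$, and $\max_y\Pr(Y-X_1=y)=O(n^{-1/2})$. Convolution preserves symmetric unimodality on $\Z$, so (A2) and (A3) hold as well.

Suppose that $0\le B\le\lambda W$ with $\lambda\le1$. Set $v_j=((X_j)_+/n,\ (X_j)_-/n)$. Then
\[
nW=\sum_j(X_j)_-+Y_+\le\sum_j|X_j|.
\]
The function $H=\frac nK\sum_jh_j-\sum_j(X_j)_-$ lies in $\cL$, and
\[
0\le D=H-Y_+=\frac{nB}K\le\frac\lambda K\sum_j|X_j|.
\]
In particular, $\E D^2=O(1)$. Applying Lemma~\ref{lem:kink}, and then conditioning on $X_1$ and using \eqref{eq:mass}, we get
\[
p(0)/4\le2\lambda\,\E\bigl[|X_1|\,\psi(Y)_+\bigr]=O(\lambda n^{-1/2}).
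\]
Since $p(0)=\Theta(n^{-1/2})$, $\lambda$ is bounded below by a positive constant.
\end{proof}

\section{Choosing a Mechanism: Practical Guidance}
\label{sec:guide}

\paragraph{Small and Moderate Populations.}
Our constants are not optimized. The guarantee $1-2\gamma_n$ exceeds $(n+1)/(2n)$ only when $n$ is beyond roughly $10^5$. For smaller populations, the mechanisms of \citet{Guo19,Guo24} have better proven guarantees.

\paragraph{Large Populations.}
Algorithm~\ref{alg} has the optimal rate and needs one one-dimensional integral per agent. Numerical error does not affect incentives, provided that agent $j$'s integral is computed from $\theta_{-j}$ alone. If each $h_j$ is computed to within $\eta/n$, then adding $\eta/n$ to it preserves feasibility and raises the waste by at most $2\eta$. Theorem~\ref{th:lower} shows that a worst-case waste fraction of $\lambda$ requires $e^{\Omega(1/\lambda)}$ agents. Faster convergence is possible only by relaxing the model, for example by restricting the types or assuming a prior.

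\section{Conclusion}

We treated the budget imbalance of a Groves mechanism as an estimation bias and studied its minimax value over all estimators. For the public project, this gives $\alpha_n=1-\Theta(1/\log n)$. The conjectured limit of one is correct for real-valued types, while the conjectured value of $\alpha_n$ is too optimistic for every large $n$. The same estimator makes the worst-case waste per agent vanish for any public decision with bounded valuations and a fixed number of alternatives.

Two questions remain open. We do not know whether $(1-\alpha_n)\ln n$ converges, although its limit points lie in $[1/18,2]$. We also do not know whether the factor $\ln\ln n$ in Theorem~\ref{th:general} is needed for three or more alternatives.

\end{document}
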